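\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}_M}
\newcommand{\U}{\mathcal{U}_{ad}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Convergence of Value-Gradient Policy Iteration\\ by a Comparison of Two Characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PI-lambda algorithm of Bensoussan, Han, Yam and Zhou approximates the gradient of the value function of a discounted control problem on $\R^d$ through a sequence of linear transport equations. Their main theorem states that, for a large discount rate, the increments of the iteration decay geometrically in the space $L^2_\alpha$ with weight $(1+|x|^2)^{-2\alpha}$, $\alpha>1$. We give a short proof under their hypotheses: dynamics affine in the control, a cost uniformly convex in the control, bounds on the derivatives of the data, and a Lipschitz initial guess. One inequality between two characteristic curves gives both the uniform Lipschitz bound on the iterates and the contraction. The proof does not differentiate the flow and uses no integration by parts. It covers every $\alpha\ge0$ and closed convex control constraints. The iterates form a Cauchy sequence exactly when some increment has finite norm. This is automatic for $\alpha>(d+2)/4$, and an example shows that it can fail for every other $\alpha$.
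\end{abstract}

\noindent\textbf{Key words.} Optimal control, value-gradient, policy iteration, characteristic curve, contraction.

\smallskip
\noindent\textbf{AMS subject classifications.} 49L20, 65K05, 65J15

\section{Introduction}

Dynamic programming reduces an optimal control problem to a Hamilton--Jacobi equation (HJE) for the value function. Policy iteration replaces this nonlinear equation by a sequence of linear ones, each followed by a pointwise minimization of the Hamiltonian. Its convergence is a classical subject \cite{PB}; for semi-discrete schemes in deterministic control, see \cite{TTZ,CK}. The minimization involves the value function only through its gradient, so it is natural to iterate on the gradient itself.

Such an iteration appears in \cite{BLNTYZ}. Bensoussan, Han, Yam and Zhou \cite{BHYZ} developed it under the name PI-lambda and proved that it converges linearly in a weighted $L^2$ sense when the discount rate is large \cite[Theorem 3.3]{BHYZ}. Their proof has three stages. The first differentiates the flow and the solution formula to obtain recursions for four constants. The second bounds these constants by studying two fractional linear maps. The third is an energy estimate with five terms and an integration by parts over $\R^d$. Bensoussan, Nguyen, Tran and Tu \cite[Theorem 1.4]{BNTT} recently extended the result to short finite horizons, by an analysis that they describe as more involved. We know of no other proof of the discounted theorem.

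In this paper the three stages are replaced by one inequality. Let $T$ denote a step of the algorithm, $\rho$ the discount rate, and $X^\lambda_t$ the flow under the feedback determined by $\lambda$. Under Assumption \ref{ass} below, for $\lambda,\mu$ in a fixed ball of Lipschitz functions and for large $\rho$,
\[
|T\lambda(x)-T\mu(y)|\le\frac{K}{\rho-K}\left(|x-y|+\int_0^\infty\rho e^{-\rho t}\,|\lambda-\mu|\big(X_t^\lambda(x)\big)\dd t\right),
\]
where $K$ does not depend on $\rho$. Setting $\lambda=\mu$ gives the Lipschitz bound. Setting $x=y$, squaring and integrating gives the contraction. The same argument has three further consequences: (1) it applies to all weight exponents $\alpha\geq0$ and to closed convex control constraints; (2) the squared increments contract by a factor $O(\rho^{-2})$, where \cite{BHYZ} obtains $O(\rho^{-1})$; (3) the iterates converge in a weighted supremum norm.

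Two points in the statement of \cite{BHYZ} need care. First, the lower bound on the Hessian of the cost in the control must be read as uniform convexity, which is how the proof there uses it. Second, the contraction inequality holds for every $\alpha>1$, but the Cauchy property deduced from it requires an increment of finite norm. Without this condition the Cauchy property is false in general when $1<\alpha\le(d+2)/4$. We prove the inequality for all $\alpha\ge 0$, and the Cauchy property in every case in which it is true.

Our tools are standard. The integral formula for $T$ is the one used in \cite{BHYZ}. Bertucci, Lasry and Lions \cite{BLL} treat master equations of mean field games by viewing such a formula as a map on Lipschitz functions; see also \cite[Section 10.2]{B}, where an invariant ball and a comparison of characteristics are used on a short time interval. Smith and Bullo \cite{SB} compare trajectories to show that the open-loop method of successive approximations contracts in the supremum norm. Absorbing a Gr\"onwall term with an exponential weight is Bielecki's device \cite{Bie}, and bounding the compression of volume by a flow is routine in transport theory \cite{DL}. Our contribution is to leave $|\lambda-\mu|$ under the time integral, along a single characteristic, so that one estimate serves both for the a priori bound and for the $L^2$ contraction.

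Section \ref{sec:setup} sets up the problem and the algorithm. Section \ref{sec:conv} contains the complete proof. Section \ref{sec:ex} gives two examples that justify the points of care above, and Section \ref{sec:con} concludes.

\section{Problem Formulation and Review of PI-lambda}\label{sec:setup}

\subsection{The discounted control problem}

Given $\rho>0$ and a nonempty closed convex set $\U\subset\R^p$, the problem is to minimize
\[
\int_0^\infty e^{-\rho t}\,l(x(t),u(t))\dd t
\qquad\text{subject to}\qquad
\dot x(t)=g(x(t),u(t)),\quad x(0)=x\in\R^d,\quad u(t)\in\U .
\]
The analysis in \cite{BHYZ} takes $\U=\R^p$.

\begin{assumption}\label{ass}
The functions $g:\R^d\times\R^p\to\R^d$ and $l:\R^d\times\R^p\to\R$ are $C^2$, and the following hold with positive constants $\bar g,\bar g_2,\bar c,\bar l_2,c_s$.
\begin{itemize}
\item[\textbf{A1.}] $g(x,a)=g_1(x)+c^\top a$, where $c\in\R^{p\times d}$, $\|c\|\le\bar c$, and
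\[
\|Dg_1(x)\|\le\bar g,\qquad \sum_{i=1}^d\|D(\partial_{x_i}g_1)(x)\|\le\frac{\bar g_2}{1+|x|}.
\]
\item[\textbf{A2.}] $\nabla_a\nabla_a^\top l\succeq c_sI$, \ $\|\nabla_x\nabla_x^\top l\|\le\bar l_2$, \ and \ $\|\nabla_x\nabla_a^\top l\|\le\bar l_2$.
\end{itemize}
\end{assumption}

These conditions are part of \cite[Assumption 2.1]{BHYZ}; the remaining ones are not needed. The first condition of A2 is printed there as $\|\nabla_a\nabla_a^\top l\|\ge c_s$ for a convex $l$, and is used to bound the inverse Hessian by $1/c_s$. We write it as in \cite[(1.17)]{BNTT}. Section \ref{ssec:convex} shows that a lower bound on the operator norm would not suffice.

\medskip
\noindent\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $D$ for the Jacobian matrix, and $\br{x}=(1+|x|^2)^{1/2}$. For $\alpha\ge0$ the $L^2_\alpha$ norm is given by
\[
\|h\|_\alpha^2=\int_{\R^d}\frac{|h(x)|^2}{(1+|x|^2)^{2\alpha}}\dd x=\int_{\R^d}|h(x)|^2\br{x}^{-4\alpha}\dd x\in[0,\infty].
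\]
For $M\ge1$ we set
\[
\B=\big\{\lambda:\R^d\to\R^d\ :\ |\lambda(x)|\le M\br{x}\ \text{ and }\ |\lambda(x)-\lambda(y)|\le M|x-y|\ \text{ for all }x,y\big\}.
\]
Every Lipschitz function lies in some $\B$. The initial guesses admitted in \cite[Lemma 3.2]{BHYZ} satisfy $|\lambda^{(0)}|\le C_3(1+|x|)$ and $\|D\lambda^{(0)}\|\le C_4$, so they all lie in $\B$ for $M=\max\{1,\sqrt2\,C_3,C_4\}$.

\subsection{The value-gradient iteration}

By A2, for all $x,\xi\in\R^d$ there is a unique minimizer
\[
\hat a(x,\xi)=\argmin_{a\in\U}\,[\,g(x,a)\cdot\xi+l(x,a)\,].
\]
To a function $\lambda:\R^d\to\R^d$ we attach the drift and the source
\[
b_\lambda(x)=g\big(x,\hat a(x,\lambda(x))\big),\qquad
f_\lambda(x)=Dg_1(x)^\top\lambda(x)+\nabla_xl\big(x,\hat a(x,\lambda(x))\big).
\]
The equation for the value-gradient derived in \cite[(3.7)]{BHYZ} is
\begin{equation}\label{eq:vg}
\rho\lambda-(D\lambda)\,b_\lambda=f_\lambda .
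\end{equation}
Starting from $\lambda^{(0)}$, PI-lambda forms the policy $a^{(k)}(x)=\hat a(x,\lambda^{(k)}(x))$ and then solves
\begin{equation}\label{eq:pi}
\rho\lambda^{(k+1)}-(D\lambda^{(k+1)})\,b_{\lambda^{(k)}}=f_{\lambda^{(k)}} .
\end{equation}
As in \cite[Sections 3.3 and 4.2]{BHYZ}, the solution meant is the one given by the method of characteristics. That is, $\lambda^{(k+1)}=T\lambda^{(k)}$, where
\begin{equation}\label{eq:T}
T\lambda(x)=\int_0^\infty e^{-\rho t}f_\lambda\big(X^\lambda_t(x)\big)\dd t,
\qquad
\frac{\mathrm d}{\mathrm dt}X_t^\lambda(x)=b_\lambda\big(X^\lambda_t(x)\big),\quad X_0^\lambda(x)=x .
\end{equation}
Remark \ref{rem:pde} checks that no other classical solution of \eqref{eq:pi} has linear growth.

\section{Convergence Analysis}\label{sec:conv}

Throughout this section Assumption \ref{ass} holds and $M\ge1$ is fixed. The first lemma is the only place where the structure of the control problem enters.

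\subsection{Comparison of two characteristics}

\begin{lemma}\label{lem:coef}
There is a constant $K>0$, depending only on $M,g,l$ and $\U$, such that for $F=b$ and $F=f$, all $\lambda,\mu\in\B$ and all $x,y\in\R^d$,
\begin{equation}\label{eq:coef}
|F_\lambda(x)-F_\mu(y)|\le K\big(|x-y|+|\lambda-\mu|(x)\big),
\qquad
|F_\lambda(x)|\le K\br{x}.
\end{equation}
\end{lemma}

\begin{proof}
Let $a=\hat a(x,\xi)$ and $a'=\hat a(y,\zeta)$. Optimality gives
\[
(\nabla_al(x,a)+c\xi)\cdot(a'-a)\ge0,\qquad (\nabla_al(y,a')+c\zeta)\cdot(a-a')\ge0 .
\]
Adding these and using A2, we get
\[
c_s|a-a'|^2\le\big(\nabla_al(x,a)-\nabla_al(x,a')\big)\cdot(a-a')\le\big(\bar l_2|x-y|+\bar c\,|\xi-\zeta|\big)\,|a-a'| .
\]
So $\hat a$ is Lipschitz in $(x,\xi)$, and therefore so are $g(x,\hat a(x,\xi))$ and $\nabla_xl(x,\hat a(x,\xi))$. Since $|\lambda(x)-\mu(y)|\le|\lambda-\mu|(x)+M|x-y|$, the first bound in \eqref{eq:coef} follows for $b$ and for the second term of $f$.

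In the first term of $f$, replacing $\lambda(x)$ by $\mu(x)$ costs at most $\bar g\,|\lambda-\mu|(x)$. The function $Dg_1^\top\mu$ is Lipschitz, because along any segment the product rule and A1 bound its derivative, at almost every point $z$, by
\[
\frac{\bar g_2\,|\mu(z)|}{1+|z|}+\bar gM\le(\bar g_2+\bar g)M .
\]
This proves the first bound. Taking $\mu=0$ and $y=0$ in it gives $|F_\lambda(x)|\le(|F_0(0)|+K+KM)\br{x}$, which is the second bound after $K$ is enlarged.
\end{proof}

In particular, $b_\lambda$ is $K$-Lipschitz for $\lambda\in\B$, so its flow exists for all real times. Moreover $\frac{\mathrm d}{\mathrm dt}\br{X_t^\lambda}\le|b_\lambda(X_t^\lambda)|\le K\br{X_t^\lambda}$. Gr\"onwall's inequality gives, for $t\ge0$,
\begin{equation}\label{eq:flow}
\br{X^\lambda_t(x)}\le e^{Kt}\br{x},
\qquad
(X^\lambda_t)^{-1}=X^\lambda_{-t}\ \text{ is $e^{Kt}$-Lipschitz}.
\end{equation}

\begin{lemma}\label{lem:key}
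Let $\rho\ge2K$ and $\kappa=K/(\rho-K)$. Then $T$ maps $\B$ into itself, and for all $\lambda,\mu\in\B$ and $x,y\in\R^d$,
\begin{equation}\label{eq:key}
|T\lambda(x)-T\mu(y)|\le\kappa\left(|x-y|+\int_0^\infty\rho e^{-\rho t}\,|\lambda-\mu|\big(X^\lambda_t(x)\big)\dd t\right).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:coef} and \eqref{eq:flow}, the integral in \eqref{eq:T} converges and $|T\lambda(x)|\le\kappa\br{x}$. Put
\[
h(t)=|\lambda-\mu|\big(X^\lambda_t(x)\big),\qquad
\varphi(t)=|X^\lambda_t(x)-X^\mu_t(y)|+h(t),\qquad
I=\int_0^\infty e^{-\rho t}\varphi(t)\dd t .
\]
Here $I<\infty$, since $\varphi(t)=O(e^{Kt})$. By \eqref{eq:coef}, the drifts on the two curves differ by at most $K\varphi(t)$, and so do the sources. Hence
\[
\varphi(t)\le|x-y|+h(t)+K\int_0^t\varphi(s)\dd s,
\qquad
|T\lambda(x)-T\mu(y)|\le KI .
\]
Multiply the first inequality by $\rho e^{-\rho t}$ and integrate over $t\geq0$. By Tonelli's theorem,
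\[
\rho I\le|x-y|+\int_0^\infty\rho e^{-\rho t}h(t)\dd t+KI .
\]
Solving for $I$ proves \eqref{eq:key}. The case $\mu=\lambda$ shows that $T\lambda$ is $\kappa$-Lipschitz. As $\kappa\le1\le M$, we have $T\lambda\in\B$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, let $M\geq1$ and $\alpha\ge0$, and let $K$ be as in Lemma \ref{lem:coef}. Suppose that
\[
\rho>\rho_2:=(d+4\alpha+2)K .
\]
Then for every $\lambda^{(0)}\in\B$ the iterates of PI-lambda stay in $\B$, and the errors $e^{(k)}=\|\lambda^{(k)}-\lambda^{(k-1)}\|_\alpha^2\in[0,\infty]$ satisfy
\[
e^{(k+1)}\le\eta\,e^{(k)}\quad(k\ge1),
\qquad
\eta=\frac{K}{\rho-K}\cdot\frac{\rho}{\rho-K}\cdot\frac{K}{\rho-(d+4\alpha)K}<\frac38 .
\]
The sequence $\{\lambda^{(k)}\}$ is Cauchy in the $L^2_\alpha$ sense if and only if some $e^{(k)}$ is finite. This is always the case when $\alpha>(d+2)/4$.
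\end{theorem}

\begin{proof}
Since $\rho>3K$, Lemma \ref{lem:key} keeps the iterates in $\B$. The three factors of $\eta$ are less than $\frac12$, $\frac32$ and $\frac12$.

Let $\lambda,\mu\in\B$, and write $w=\lambda-\mu$ and $X_t=X_t^\lambda$. An $L$-Lipschitz map of $\R^d$ multiplies Lebesgue measure by at most $L^d$ \cite[Sections 2.2 and 2.4]{EG}. Applied to $X_t^{-1}$, this gives $\int\psi\circ X_t\le e^{dKt}\int\psi$ for every Borel function $\psi\ge0$. Together with the first part of \eqref{eq:flow}, it yields
\[
\|w\circ X_t\|_\alpha^2\le e^{4\alpha Kt}\int_{\R^d}|w(X_t(x))|^2\br{X_t(x)}^{-4\alpha}\dd x\le e^{(d+4\alpha)Kt}\|w\|_\alpha^2 .
\]
Now take $y=x$ in \eqref{eq:key} and square. Jensen's inequality for the probability measure $\rho e^{-\rho t}\dd t$ and Tonelli's theorem give
\[
\|T\lambda-T\mu\|_\alpha^2\le\kappa^2\int_0^\infty\rho e^{-\rho t}\,\|w\circ X_t\|_\alpha^2\dd t\le\frac{\kappa^2\rho}{\rho-(d+4\alpha)K}\,\|w\|_\alpha^2=\eta\,\|\lambda-\mu\|_\alpha^2 .
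\]
The choice $\lambda=\lambda^{(k)}$, $\mu=\lambda^{(k-1)}$ proves $e^{(k+1)}\le\eta e^{(k)}$.

If $e^{(m)}<\infty$, then $\sum_{k\ge m}\sqrt{e^{(k)}}$ is dominated by a geometric series, so the sequence is Cauchy. Conversely, a Cauchy sequence has $e^{(k)}\to0$. Finally, $e^{(1)}\le4M^2\int\br{x}^{2-4\alpha}\dd x$, which is finite when $4\alpha>d+2$.
\end{proof}

\subsection{Remarks and the limit}

The proof of the main theorem is now complete. We add its relation to the differential equations and to the constants of \cite{BHYZ}.

\begin{remark}\label{rem:pde}
Let $\lambda\in\B$ and $\rho\geq2K$, and let $v$ be a $C^1$ solution of $\rho v-(Dv)b_\lambda=f_\lambda$ with at most linear growth. Then $e^{-\rho t}v(X^\lambda_t)$ has derivative $-e^{-\rho t}f_\lambda(X^\lambda_t)$ and tends to $0$ by \eqref{eq:flow}. Hence $v=T\lambda$. Conversely, differentiating the identity
\[
e^{-\rho s}\,T\lambda\big(X^\lambda_s(x)\big)=\int_s^\infty e^{-\rho t}f_\lambda\big(X_t^\lambda(x)\big)\dd t
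\]
at $s=0$ shows that $T\lambda$ solves this equation wherever it is differentiable. By Rademacher's theorem this is almost everywhere. If $\U=\R^p$ and $\lambda\in C^1$, as in \cite{BHYZ}, then $b_\lambda$ and $f_\lambda$ are $C^1$ by the implicit function theorem. The integrand in \eqref{eq:T} then has a continuous $x$-derivative bounded by $Ke^{(K-\rho)t}$, so $T\lambda$ is a classical solution.
\end{remark}

\begin{remark}
The theorem of \cite{BHYZ} asserts that a threshold $\rho_2$ exists, and we do not claim that ours is smaller than the one found there. The term $d$ in ours measures the compression of volume by the flow. In \cite{BHYZ} the corresponding step bounds a divergence by the norm of a Jacobian matrix, which for the operator norm also costs a factor $d$.
\end{remark}

The next statement is the counterpart of the corollary to the main theorem in \cite{BHYZ}. Its threshold does not depend on $\alpha$.

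\begin{corollary}
Let Assumption \ref{ass} hold and let $\rho\ge3K$. Then $T$ has a unique fixed point $\lambda^*$ in $\B$, and for every $\lambda^{(0)}\in\B$,
\[
|\lambda^{(k)}(x)-\lambda^*(x)|\le2M\,(3/4)^k\,\br{x}\qquad(x\in\R^d,\ k\geq0).
\]
In particular $\lambda^{(k)}\to\lambda^*$ in $L^2_\alpha$ for every $\alpha>(d+2)/4$. The limit solves \eqref{eq:vg} almost everywhere, and any $C^1$ solution of \eqref{eq:vg} that lies in $\B$ equals $\lambda^*$.
\end{corollary}

\begin{proof}
For the distance $\sup_x|\lambda-\mu|(x)/\br{x}$, the set $\B$ is complete and has diameter at most $2M$. By \eqref{eq:key} with $y=x$ and by \eqref{eq:flow}, $T$ contracts this distance by the factor $\kappa\rho/(\rho-K)\le3/4$. The claims follow from Banach's fixed point theorem and Remark \ref{rem:pde}.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Linear-quadratic problem}

Take $p=d$, $\U=\R^d$, $g(x,a)=x+a$, $l(x,a)=\frac12(|x|^2+|a|^2)$ and $\lambda^{(0)}=0$, and let $\rho>2$. All the hypotheses of \cite{BHYZ} on the data and the initial guess hold. For $\lambda(x)=qx$ we have $b_\lambda(x)=(1-q)x$ and $f_\lambda(x)=(1+q)x$. Hence $\lambda^{(k)}(x)=q_kx$, where $q_0=0$ and
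\[
q_{k+1}=\frac{1+q_k}{\rho-1+q_k}\in(0,1),
\qquad
q_{k+1}-q_k=\frac{(\rho-2)(q_k-q_{k-1})}{(\rho-1+q_k)(\rho-1+q_{k-1})}.
\]
Since $q_1\ne q_0$, no two consecutive terms are equal, and
\[
e^{(k)}=(q_k-q_{k-1})^2\int_{\R^d}|x|^2\br{x}^{-4\alpha}\dd x .
\]
If $\alpha\le(d+2)/4$, every $e^{(k)}$ is infinite and the sequence is not Cauchy, however large $\rho$ is. For $d\ge3$ this range contains values $\alpha>1$, so the last sentence of \cite[Theorem 3.3]{BHYZ} needs the finiteness condition of Theorem \ref{thm:main}. If $\alpha>(d+2)/4$, then $e^{(k+1)}/e^{(k)}\ge(\rho-2)^2/\rho^4$, so the order $\eta=O(\rho^{-2})$ cannot be improved.

\subsection{A cost that is not uniformly convex}\label{ssec:convex}

Take $d=p=2$, $\U=\R^2$, $g(x,a)=a$ and
\[
l(x,a)=\tfrac12\big(|x|^2+|a|^2-\log(1+a_2^2)\big).
\]
This cost is strictly convex, and its Hessian in $a$ has operator norm at least $1$. The data therefore satisfy \cite[Assumption 2.1]{BHYZ} if the Hessian bound there is read in the operator norm.

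Start from $\lambda^{(0)}(x)=-\varepsilon x$, with $\varepsilon>0$ as small as desired, and let $\rho>\varepsilon$. Then $a^{(0)}(x)=(\varepsilon x_1,\sigma(\varepsilon x_2))$, where $\sigma$ is the inverse of $s\mapsto s^3/(1+s^2)$. By \eqref{eq:pi}, the function $v(s)=\lambda_2^{(1)}(0,s)$ must satisfy
\[
\rho v(s)-\sigma(\varepsilon s)\,v'(s)=s .
\]
The function $\sigma$ is odd, behaves like $s^{1/3}$ near $0$, and satisfies $0<\sigma(s)\le s+\frac12$ for $s>0$. So $\dot S=\sigma(\varepsilon S)$ has a solution with $S(0)=0$ and $0<S(t)=O(e^{\varepsilon t})$ for $t>0$, and $-S$ is also a solution. If $v$ were $C^1$ with linear growth, integration along these two curves would give
\[
v(0)=\int_0^\infty e^{-\rho t}S(t)\dd t>0
\qquad\text{and}\qquad
v(0)=-\int_0^\infty e^{-\rho t}S(t)\dd t<0 .
\]
Thus, under the operator norm reading, even the first step of the algorithm can fail to have a classical solution of linear growth.

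\section{Conclusion}\label{sec:con}

Under Assumption \ref{ass}, for a Lipschitz initial guess and a large discount rate, the linear convergence of PI-lambda follows from the single comparison \eqref{eq:key}. The argument uses the control problem only through the bounds \eqref{eq:coef}, so it applies unchanged to any iteration of the form \eqref{eq:T} whose coefficients obey them. It gives no information for small discount rates.

\end{document}
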